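# A Square-Root Law for Two-Stage Robust Network Design with Random Demand

Claude

*Autonomous unpublished manuscript*

We study the reliability of two-stage robust designs for undirected single-commodity networks with a balancing root. The demand deviations at $n$ terminals are independent, bounded, and of mean zero. We prove that if the capacities can route all deviations of at most $\Gamma\ge\sqrt n$ terminals, then an absolute constant multiple of them routes the random deviation of all terminals with probability at least $1-\exp(-\Gamma^2/2n)$. This is the Bertsimas–Sim bound for one linear constraint, here valid jointly for exponentially many cut constraints. The constant depends neither on the network nor on the demand ranges.

For the intersection of the demand box with an ellipsoid of at least polylogarithmic radius $\Omega$, the failure probability is at most $\exp(-\Omega^2/2)$ after scaling by $O(1+\log n/\log\Omega)$. This order is tight in the worst case, and a constant suffices if the demand ranges are comparable. For comparable ranges and failure probabilities at most $\exp(-\mathrm{polylog}\,n)$, robust design with continuous capacities therefore approximates distribution-free joint chance-constrained design within a constant factor.

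The square-root law fails for smaller budgets, for capacity factors below two, for general directed networks, and for affine recourse.

*Subject classifications:* networks/graphs: stochastic; programming: stochastic, robust.

## 1. Introduction

In two-stage network design, capacity is installed first and flow is routed once the demand is known. Atamtürk and Zhang (2007) characterize the capacities that can serve an uncertainty set by a family of cut inequalities. They also ask how likely such a design is to serve a *random* demand. Their Theorem 8 bounds the probability of infeasibility by the probability that the demand leaves the uncertainty set.

Any argument of this kind requires a set that contains most realizations. For the cardinality-restricted set with $n$ uncertain demands, this means a budget $\Gamma$ of order $n$. Single-stage robust optimization does much better. For one linear constraint, Bertsimas and Sim (2004) obtain the violation bound $\exp(-\Gamma^2/2n)$, so a budget of order $\sqrt n$ is enough even though the data almost never lie in the set. Ben-Tal and Nemirovski (2000) obtain $\exp(-\Omega^2/2)$ for a box intersected with an ellipsoid of radius $\Omega$. These bounds are the usual reason for trusting small uncertainty sets.

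They do not carry over directly to two stages. Feasibility is then the joint validity of exponentially many Gale–Hoffman inequalities, whose probability was studied by Prékopa and Boros (1991) and Wallace and Wets (1993). A union bound over all cuts again calls for a budget of order $n$. We show that in undirected networks both single-constraint bounds nevertheless hold for the entire system, after a scaling of the capacities whose worst-case order we determine.

The strongest earlier guarantee that we know for general undirected networks comes from oblivious routing. Räcke (2008) gives a linear routing rule that uses $O(\log|V|)$ times the robust capacities, and Goranci et al. (2026) achieve this ratio with one electrical flow. A union bound over the edges then gives failure probability $\varepsilon$ with a budget of order $\sqrt{n\log(|E|/\varepsilon)}$ and a capacity factor $O(\log|V|)$. Theorem 1 removes both logarithms. We also show that no affine rule in the sense of Ben-Tal et al. (2004) attains a constant factor.

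The matching theorems of Leighton and Shor (1989) and Shor and Yukich (1991) control all cuts simultaneously in grids, by using Euclidean geometry. Karger (1999) counts small cuts in terms of the global minimum cut, and Arora et al. (2015) bound the number of large eigenvalues of a small-set expander. Our networks have arbitrary capacities, degrees, and transshipment nodes.

The proof adapts several known devices:

- conditioning to reduce correlations (Raghavendra and Tan 2012, Austin 2018);
- chaining with entropy (Asadi et al. 2018);
- partitions of unity built from high powers (Johnson et al. 1986);
- products of independent random cuts (Chlamtac et al. 2006);
- gluing of metric scales, in the spirit of Krauthgamer et al. (2005).

In §2, we state the model and the guarantees. In §3, we reduce them to an expectation bound, which is proved in §§4 and 5. In §6, we give the lower bounds. We conclude in §7.

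**Introductory Example.** The following network shows what is at stake.

**Example 1.** A root feeds two hubs through two trunk lines. Each hub serves $n/2$ terminals, whose deviations lie in $[-1,1]$. The budget set used in Theorem 8 of Atamtürk and Zhang restricts the signed sum of the deviations. It contains the vector that equals $+1$ at the terminals of one hub and $-1$ at those of the other. Each trunk therefore needs capacity $n/2$.

With a cardinality budget $\Gamma=3\sqrt n$, each trunk needs only $3\sqrt n$. Since only two cuts can fail, this design is easily seen to be reliable. Theorem 1 certifies the same budget, up to a constant capacity factor, in every undirected network.

## 2. Network Design with Random Demand

Let $G=(V,E)$ be an undirected graph with capacities $u\ge0$ and a root $0$. Let $T\subseteq V\setminus\{0\}$ be a set of $n\ge4$ *terminals* with *ranges* $h_i>0$, and put $\Delta=\max_i h_i/\min_i h_i$. Logarithms written $\log$ have base two.

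A deviation $d\in\mathbb R^T$ is *supported* by $u$ if some flow within the capacities has net inflow $d_i$ at each terminal and is conserved at all other nonroot nodes. By the Gale–Hoffman theorem, this holds if and only if
$$|d(S)|\le u(\delta(S))\qquad\text{for all }S\subseteq V\setminus\{0\}.\tag{1}$$
Here $d(S)=\sum_{i\in S\cap T}d_i$, and $\delta(S)$ is the set of edges with exactly one end in $S$.

In the model of Atamtürk and Zhang, this is the case in which first-stage flows meet the nominal demand and $u$ is the two-way capacity reserved for the second stage. Only this reserve is scaled in our results. If surplus may be discarded, only one side of (1) is needed, so the guarantees below still apply.

For integers $\Gamma$ and $\Omega^2$, define
$$\mathcal U_C(\Gamma)=\{d:\ |d_i|\le h_i,\ \text{at most }\Gamma\text{ entries are nonzero}\},$$
$$\mathcal U_E(\Omega)=\Big\{d:\ |d_i|\le h_i,\ \sum_i (d_i/h_i)^2\le\Omega^2\Big\}.$$

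**Definition 1.** The capacities $u$ are *robust* for $\mathcal U$ if they support every $d\in\mathcal U$. A random vector $d$ is *admissible* if its entries are independent, have mean zero, and satisfy $|d_i|\le h_i$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $\Gamma\ge\sqrt n$ and $u$ is robust for $\mathcal U_C(\Gamma)$, then for every admissible $d$,*
$$\operatorname{Prob}(Cu\text{ does not support }d)\le\exp(-\Gamma^2/2n).$$

**Theorem 2.** *There are absolute constants $C,c$ with the following property. If $\Omega\ge(\log n)^c$ and $u$ is robust for $\mathcal U_E(\Omega)$, then for every admissible $d$,*
$$\operatorname{Prob}(\lambda u\text{ does not support }d)\le\exp(-\Omega^2/2),\qquad \lambda=C\Big(1+\frac{\log\min\{n,\Delta\}}{\log\Omega}\Big).$$

Both theorems are proved in §3. The constants produced by the proof are very large, and we have not optimized them.

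Theorem 2 turns individual chance constraints into a joint one. By *random signs* we mean independent $d_i=\pm h_i$, each sign with probability $1/2$.

**Corollary 3.** *Let $\Omega^2=\lceil2\ln(1/\varepsilon)\rceil$ satisfy $\Omega\ge(\log n)^c$ for a sufficiently large absolute $c$, and let $\lambda$ be as in Theorem 2. There is an absolute $C'$ such that the following hold.*

(a) *Suppose that each inequality $d(S)\le u(\delta(S))$ individually holds with probability at least $1-\varepsilon$ under random signs. Then $C'\lambda u$ supports every admissible $d$ with probability at least $1-\varepsilon$.*

(b) *For nonnegative linear costs and continuous capacities, let $\varrho$ be the least cost of robustness for $\mathcal U_E(\Omega)$. Let $\varrho^*$ be the least cost of supporting every admissible $d$ with probability at least $1-\varepsilon$. Then $\varrho/C'\le\varrho^*\le\lambda\varrho$.*

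*Proof.* Let $\zeta_S(x)=\max\{d(S):d\in\mathcal U_E(x)\}$ for real $x>0$. Montgomery-Smith (1990) proves that, for an absolute $c_1\ge1$ and random signs,
$$\operatorname{Prob}\big(d(S)>\zeta_S(x)/c_1\big)\ge e^{-c_1x^2}/c_1$$
whenever $S$ contains a terminal. At $x=\Omega/(2\sqrt{c_1})$ the right side exceeds $\varepsilon$, because $\Omega\ge2^c$ is large. The hypothesis of (a) therefore gives
$$u(\delta(S))\ge\zeta_S(x)/c_1\ge\zeta_S(\Omega)/(2c_1^{3/2}).$$
Thus $2c_1^{3/2}u$ is robust for $\mathcal U_E(\Omega)$. Both claims now follow from Theorem 2. □

**Remark 1.** Suppose that a directed network has, for every $S$, outgoing capacity at most $\beta$ times its incoming capacity. Forgetting the directions increases each incoming cut capacity by a factor of at most $1+\beta$. Hence Theorems 1 and 2 hold for the inequalities $d(S)\le u(\delta^+(S))$, where $\delta^+(S)$ denotes the arcs entering $S$, with an extra factor $1+\beta$. This covers Eulerian networks.

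## 3. Reduction to One Cut Scale

We prove the two theorems together.

- In *case (C)*, that of Theorem 1, put $\gamma=\Gamma$ and $\Omega=\Gamma/\sqrt n$.
- In *case (E)*, that of Theorem 2, put $\gamma=\Omega^2$ and take $c\ge120$.

In both cases $u$ is robust for $\mathcal U_C(\gamma)$. From now on, $C$ denotes an absolute constant that may change from line to line.

If $\gamma\ge n$, there is nothing to prove. Also, $nu$ supports the whole box, so we may assume that $n$ exceeds any fixed constant. Thus
$$(\log n)^{240}\le\gamma<n.$$
By doubling $u$ and rounding the ranges up, we may assume that every $h_i$ is a power of two.

For $f:V\to\mathbb R_+$ with $f(0)=0$, let $\|f\|=\sum_{vw\in E}u_{vw}|f(v)-f(w)|$. Integrating (1) over the level sets of $f$ gives the following.

**Observation 1.** For $J\subseteq T$ with $|J|\le\gamma$, we have $\sum_{i\in J}h_if(i)\le\|f\|$. In case (E), every $J\subseteq T$ satisfies $\sum_{i\in J}h_if(i)\le(1+\sqrt{|J|}/\Omega)\|f\|$.

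For a power of two $t$, let $T_t=\{i:h_i\le t/\gamma\}$ and
$$W_t=\max\{d(S\cap T_t):\ S\subseteq V\setminus\{0\},\ u(\delta(S))\le t\}.$$

**Proposition 4.** *For admissible $d$, we have $\mathbb EW_t\le Lt$, where $L=C\big(1+\log\min\{n,\Delta\}/\log\gamma\big)$.*

The proof occupies §§4 and 5. Note that $L$ is bounded in case (C), where $\gamma\ge\sqrt n$.

*Proof of Theorems 1 and 2.* Let $\sigma_t^2$ be the maximum of $\sum_{i\in S\cap T_t}h_i^2$ over the sets $S$ in the definition of $W_t$. Put $y_t=(\sigma_t\Omega/t)^2$.

We claim that $y_t\le1$. In case (C), this follows from $\sigma_t^2\le nt^2/\Gamma^2$. In case (E), suppose that $\sigma_t>t/\Omega$, and let $S$ attain $\sigma_t$. The vector with entries $\Omega h_i^2/\sigma_t$ on $S\cap T_t$ and zero elsewhere lies in $\mathcal U_E(\Omega)$. Its total on $S$ is $\Omega\sigma_t>t$, contradicting robustness. In both cases we also have
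$$\sum_ty_t\le\Omega^2\sum_i\sum_{t\ge\gamma h_i}\frac{h_i^2}{t^2}\le\frac43\,\frac{n\Omega^2}{\gamma^2}\le\frac43e^{\Omega^2}.$$

A convex $\sigma$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $x$ with probability at most $\exp(-x^2/8\sigma^2)$ (Boucheron et al. 2013, Theorem 6.10). Apply this to $W_t$ as a function of $(d_i/h_i)_i$. For $y_t>0$,
$$\operatorname{Prob}(W_t>(L+6)t)\le\exp(-4.5\,\Omega^2/y_t)\le y_t\exp(-4.5\,\Omega^2).$$
If $y_t=0$, then $W_t=0$. Summing over $t$, for both $d$ and $-d$, gives a total probability of at most $\frac83e^{-3.5\Omega^2}\le e^{-\Omega^2/2}$.

Suppose that none of these events occurs, and let $t/2<u(\delta(S))\le t$. By robustness, $S$ contains fewer than $\gamma$ terminals outside $T_t$, and their ranges sum to at most $t$. Therefore
$$|d(S)|\le(L+7)t\le2(L+7)\,u(\delta(S)).$$
A set of zero cut capacity contains no terminal. Thus (1) holds for the capacities $2(L+7)u$. □

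To prove Proposition 4, rescale so that $t=1$. The terminals with $h_i\le1/n$ contribute at most one. Every other terminal of $T_1$ has an integer *level*
$$k(i)=\log(1/h_i)\in[\log\gamma,\log n).$$
Let $D$ be the power of two in $(\frac1{20}\log\gamma,\frac1{10}\log\gamma]$, and put $s_0=D/4$. Then
$$4^D\le\gamma^{1/5},\qquad 2^{s_0}\ge\gamma^{1/80}\ge\log^3n.\tag{2}$$

Divide the levels into *windows* of $s_0$ consecutive integers. The number of windows is $O(1+\log\min\{n,\Delta\}/\log\gamma)$. Since the maximum is subadditive, it suffices to bound the contribution of one window by a constant.

From now on, "terminal" means a terminal of this window, while $n$ keeps its value. Let $X\in\{0,1\}^V$ be the indicator of a set that maximizes their total deviation subject to $u(\delta(S))\le1$, with ties broken by a fixed rule. Put $\rho(v,w)=\operatorname{Prob}(X_v\ne X_w)$. Then $X_0=0$ and
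$$\sum_{vw\in E}u_{vw}\,\rho(v,w)\le1.\tag{3}$$
We must show that $\mathbb E\sum_id_iX_i\le C$.

## 4. Revealing the Worst Cut

We reveal $X$ gradually, trading information against variance. The gain from a terminal will be bounded by its remaining uncertainty at and before the time $k(i)$.

### 4.1. The Filtration

For integer times $k$, define the weights
$$\mu_i(k)=\begin{cases}4^{k-k(i)},&k\le k(i),\\ 2^{(k-k(i))/2},&k>k(i).\end{cases}$$
Consider partitions of the finite support of $X$, and let $H$ denote entropy in nats. Choose $\mathcal P_k$ among the refinements of $\mathcal P_{k-1}$ to minimize
$$H(\mathcal P)+\sum_i\mu_i(k)\,\mathbb E\operatorname{Var}(X_i\mid\mathcal P).$$
For all sufficiently negative $k$ the trivial partition is optimal, which starts the recursion.

A subscript $k$ indicates conditioning on $\mathcal P_k$, as in $\operatorname{Cov}_k$ and $\rho_k$. Put
$$p_k(v)=\min\{\operatorname{Prob}_k(X_v=0),\operatorname{Prob}_k(X_v=1)\},\qquad a_k(v)=\mathbb Ep_k(v).$$
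By concavity, $p_k(v)$ is a supermartingale, so $a_k(v)$ is nonincreasing in $k$. We will also use
$$\tfrac12p_k(v)\le\operatorname{Var}_kX_v\le p_k(v),\qquad |p_k(v)-p_k(w)|\le\rho_k(v,w),$$
$$\operatorname{Cov}_k(X_v,X_w)\ge\tfrac12p_k(v)-\rho_k(v,w).\tag{4}$$

**Lemma 5.** *In every cell of $\mathcal P_k$, every node $v$ with $p_k(v)>0$ satisfies*
$$\sum_i\mu_i(k)\operatorname{Cov}_k(X_i,X_v)^2\le p_k(v)^2\ln\frac e{p_k(v)}.\tag{5}$$
*Moreover,*
$$\mathbb E\sum_id_iX_i\le22\sum_ih_i\sum_{s\ge0}2^{-s}a_{k(i)-s}(i).\tag{6}$$

*Proof.* Splitting the cell according to $X_v$ lowers the conditional variance of $X_i$, on average, by $\operatorname{Cov}_k(X_i,X_v)^2/\operatorname{Var}_kX_v$. It costs conditional entropy at most $p_k(v)\ln(e/p_k(v))$. Minimality gives (5).

Let $H_k=H(\mathcal P_k)$ and $Q_k=\sum_i\mu_i(k)a_k(i)$. Comparing $\mathcal P_k$ with $\mathcal P_{k-1}$ gives $H_k-H_{k-1}\le4Q_{k-1}$. Write
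$$X_i=\mathbb EX_i+\sum_{k\le k(i)}z_i^k+(X_i-\mathbb E_{k(i)}X_i),\qquad z_i^k=\mathbb E_kX_i-\mathbb E_{k-1}X_i,$$
and put $z_i^k=0$ for $k>k(i)$. The first term contributes zero to $\mathbb E\,d_iX_i$. The last contributes at most $2h_ia_{k(i)}(i)$.

The vector $z^k$ is constant on each cell $\omega$ of $\mathcal P_k$. Jensen's inequality and Hoeffding's lemma therefore give
$$2^k\,\mathbb E[d\cdot z^k\mid\omega]\le\ln\frac1{\operatorname{Prob}(\omega)}+\frac12\sum_i4^kh_i^2\,z_i^k(\omega)^2.$$
For $k\le k(i)$ we have $4^kh_i^2=\mu_i(k)$ and $\mathbb E(z_i^k)^2\le a_{k-1}(i)$. Hence $\mathbb E\,d\cdot z^k\le2^{-k}(H_k+2Q_{k-1})$. Using $\sum_k2^{-k}H_k=2\sum_k2^{-k}(H_k-H_{k-1})$, we obtain
$$\sum_k\mathbb E\,d\cdot z^k\le5\sum_k2^{-k}Q_k.$$
In $\sum_k2^{-k}Q_k$, terminal $i$ contributes $h_i\sum_{s\ge0}2^{-s}a_{k(i)-s}(i)$ at the times $k\le k(i)$. It contributes at most $3h_ia_{k(i)}(i)$ at later times. This proves (6). □

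We call the terms of (6) with $s>s_0$ *early* and the others *late*.

### 4.2. Early Terms

For vectors, $|\cdot|_1$ denotes the sum of absolute values. Let $\nu(y)=y/\max\{1,|y|_1\}$. In this norm, the derivative of $\nu$ at $y$ has norm at most $2/\max\{1,|y|_1\}$.

**Lemma 6.** *Let $\rho'$ be a semimetric on a set containing $J$, and let $r>0$. Suppose that each point is at distance less than $r$ from at most $N$ members of $J$, where $N\ge1$. Then there is a map $\pi$ into $\mathbb R_+^J$ such that:*

- *$|\pi(v)|_1\le1$, with equality for $v\in J$;*
- *$\pi_i(v)=0$ whenever $\rho'(i,v)\ge r$;*
- *$|\pi(v)-\pi(w)|_1\le4\lceil\log2N\rceil\,\rho'(v,w)/r$.*

*Proof.* Put $m=\lceil\log2N\rceil$, $x_i(v)=(1-\rho'(i,v)/r)_+$, and $\pi=\nu((x_i^m)_i)$. The first two claims are immediate. On the segment from $x(v)$ to $x(w)$, at most $2N$ coordinates are nonzero, and each moves at speed at most $\rho'(v,w)/r$. By Hölder's inequality, these coordinates satisfy
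$$\sum_ix_i^{m-1}\le(2N)^{1/m}\max\Big\{1,\sum_ix_i^m\Big\}.$$
Since $(2N)^{1/m}\le2$, integration along the segment gives the third claim. □

**Lemma 7.** *Let $J$ be a set of terminals with a common range $h$, and let $\rho'$ be a semimetric on $V$. Let $n^{-3}\le r_i\le\min\{1,\rho'(i,0)\}$ for $i\in J$. Suppose that each closed ball $B(i,r_i)$ contains at most $N$ members of $J$. Then*
$$h\sum_{i\in J}r_i\le C\,R(N)\sum_{vw\in E}u_{vw}\rho'(v,w),$$
*where $R(N)=(1+\sqrt N/\Omega)\log^2n$ in case (E) and $R(N)=\log^2n+N/\Gamma$ in case (C).*

*Proof.* Write $\mathrm{vol}$ for the sum on the right. Divide the terminals into $O(\log n)$ groups with $r_i\in[r,2r)$. Apply Lemma 6 to each group, with radius $r$ and the trivial overlap bound $n$. Each function $r\pi_i$ vanishes at the root and is nonzero on at most $N$ members of $J$. Moreover, $\sum_i\|r\pi_i\|\le C\,\mathrm{vol}\log n$. Observation 1 now proves case (E). It also proves case (C) when $N\le\Gamma$.

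For the rest of case (C), the same argument with radii $r_i/4$ handles the terminals for which $B(i,r_i/4)$ contains at most $\Gamma$ members of $J$. Among the other terminals, repeatedly select one with the largest radius and delete those in its ball $B(i,r_i)$. For the selected terminals, the functions
$$f_i=\min\{r_i/4,\ (r_i/2-\rho'(i,\cdot))_+\}$$
have disjoint supports, so $\sum_i\|f_i\|\le2\,\mathrm{vol}$. Observation 1 gives $\Gamma hr_i/4\le\|f_i\|$. Each selection deletes at most $N$ terminals, none with a larger radius. Their total contribution is therefore at most $8(N/\Gamma)\mathrm{vol}$. □

**Lemma 8.** *The early terms of (6) sum to at most $C$.*

*Proof.* The terms with $s>\log n$ sum to $O(1)$. Fix a level $l$, an integer $s_0<s\le\log n$, and $\eta\in[n^{-2},1]$. Put $h=2^{-l}$ and $k=l-s$.

In a cell of $\mathcal P_k$, let $J$ consist of the terminals of level $l$ with $p_k(i)\ge\eta$, and put $r_i=p_k(i)/4$. By (4) and (5), the $\rho_k$-ball $B(i,r_i)$ contains at most $16\cdot4^s\ln(e/\eta)$ members of $J$. Apply Lemma 7 and average over the cells using (3). This gives
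$$B_{l,s}:=h\sum_{i:\,k(i)=l}a_{l-s}(i)\le nh\eta+C\,R\big(16\cdot4^s\ln(e/\eta)\big).$$

In case (E), take $\eta=1/n$. By (2),
$$\sum_{l,s}2^{-s}B_{l,s}\le C\,2^{-s_0}\log^3n+C(\log n)^{9/2}/\Omega\le C.$$

In case (C), put $z=2^l/\Gamma\ge1$ and $y=2^{l-s}z^{-3/2}<n$. Since $n\le\Gamma^2$,
$$2^{-s}nh\le yz^{-1/2},\qquad 2^s/\Gamma=y^{-1}z^{-1/2}.$$
For $y\le1$, the trivial bound $B_{l,s}\le nh$ gives $2^{-s}B_{l,s}\le yz^{-1/2}$. For $y>1$, the choice $\eta=y^{-2}$ gives
$$2^{-s}B_{l,s}\le C\,2^{-s}\log^2n+Cz^{-1/2}\,\frac{1+\ln y}{y}.$$
For fixed $l$, the values of $y$ form a geometric progression. As $l$ varies, so do the values of $z\ge1$. Summing over $s$ and $l$ and using (2) proves the claim. □

## 5. Local Certificates

The late terms leave no room for a logarithmic loss. We bound them by Observation 1, applied to many functions whose total variation is controlled by (3).

**Definition 2.** A function $f:V\to\mathbb R_+$ with $f(0)=0$ is *local* if it is nonzero on at most $\gamma$ terminals.

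All maps below take values in finite-dimensional nonnegative orthants, and $\oplus$ denotes concatenation of vectors.

### 5.1. One Cell

The count supplied by (5) deteriorates as $p_k(v)$ becomes small. The next lemma shows that small probabilities are nevertheless the cheapest to certify.

**Lemma 9.** *Fix a cell of $\mathcal P_k$ and write $p=p_k$. Let $2^{11}\le K\le\gamma^{1/5}$. Suppose that $\mu_i(k)\ge\gamma^{-1/5}$ for all terminals, and that $\mu_i(k)\ge1/K$ for all $i$ in a set $J$ of terminals. Then there is a map $f$ on $V$ with the following properties.*

(a) *$|f(v)|_1\le p(v)$, with equality for $v\in J$.*

(b) *$|f(v)-f(w)|_1\le C(\log K)\rho_k(v,w)$. The factor $\log K$ may be omitted if $\min\{p(v),p(w)\}\le K^{-3}$.*

(c) *Each coordinate of $f$ either is local or vanishes at all nodes with $p(v)>n^{-2}$.*

*Proof.* All expectations in this proof are conditional on the cell. For an integer $b\ge1$, put
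$$q=2^{-b},\qquad N=Kb,\qquad V_b=\{v:q/2<p(v)<2q\},\qquad J_b=J\cap V_b.$$
For $v\in V_b$, the right side of (5) is at most $12bq^2$. Hence
$$\sum_{i\in J}\operatorname{Cov}_k(X_i,X_v)^2\le12Nq^2.\tag{7}$$
We construct $\pi^b:V_b\to\mathbb R_+^{J_b}$ with $|\pi^b|_1\le1$ and equality on $J_b$, such that
$$\pi_i^b(v)>0\ \Longrightarrow\ |\operatorname{Cov}_k(X_i,X_v)|\ge q/(8N).\tag{8}$$

*Case 1: $q>1/(16N)$.* Since $b\le2\cdot2^{b/2}$, we have $2^b<(32K)^2$. Thus $b=O(\log K)$, and $p>K^{-3}$ on $V_b$. If $\rho_k(i,v)<q/8$, then (4) gives covariance at least $q/8$. By (7), this holds for at most $768N$ members of $J_b$. Lemma 6 with radius $q/8$ gives a map satisfying (8), with Lipschitz constant $C(\log K)/q$.

*Case 2: $q\le1/(16N)$.* Put $\theta=1/N$. Let $Y_v$ indicate that $X_v$ takes its less likely value, so that $\mathbb EY_v=p(v)$. Because $p\le1/4$ on $V_b$, we have $\mathbb E|Y_v-Y_w|\le\rho_k(v,w)$ there. Define
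$$x_i(v)=\min\Big\{1,\Big(\frac{\mathbb E\,Y_iY_v}{\theta q}-1\Big)_+\Big\}.$$
Then $x_i(i)=1$. If $x_i(v)>0$, then $|\operatorname{Cov}_k(X_i,X_v)|\ge\theta q-4q^2\ge\theta q/2$. By (7), this happens for at most $48N^3$ indices $i$.

Take four independent copies of the vector $Y$, and let $Z_v$ be the product of their $v$th entries. Set
$$F(v)=\mathbb E\big[Z_v\,\nu\big((Z_ix_i(v))_{i\in J_b}\big)\big],\qquad \pi^b(v)=F(v)/p(v)^4.$$
Then $|\pi^b|_1\le1$, equality holds on $J_b$, and (8) holds.

At most $96N^3$ indices have $x_i(v)\ne x_i(w)$. For each of them, one of $\mathbb EY_iY_v$ and $\mathbb EY_iY_w$ is at most $2\theta q$, so $\mathbb EZ_vZ_wZ_i\le(2\theta q)^4$. Therefore
$$\begin{aligned}|F(v)-F(w)|_1&\le\mathbb E|Z_v-Z_w|+2\sum_i\mathbb E[Z_vZ_wZ_i]\,|x_i(v)-x_i(w)|\\&\le\Big(4(2q)^3+192N^3\,\frac{(2\theta q)^4}{\theta q}\Big)\rho_k(v,w)\le Cq^3\rho_k(v,w).\end{aligned}$$
Since $p$ is 1-Lipschitz and of order $q$ on $V_b$, the map $\pi^b$ has Lipschitz constant $C/q$.

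To combine the bands, let $\chi_b(p)=(1-|b+\log p|)_+$, with $\chi_b(0)=0$. Define
$$f(v)=\bigoplus_bp(v)\chi_b(p(v))\,\pi^b(v),$$
where block $b$ is zero outside $V_b$. The functions $\chi_b$ sum to one on $(0,1/2]$, which gives (a).

Each function $p\chi_b(p)$ is 3-Lipschitz, and each node lies in at most two bands. The variation of $\pi^b$ enters only when both $v$ and $w$ lie in $V_b$, and it is then multiplied by at most $2q$. This gives (b).

Finally, a block with $b\ge2\log n+1$ vanishes wherever $p>n^{-2}$. For any other block, apply (5) at the node $i\in J_b$. By (8), the coordinate $\pi_i^b$ is nonzero on at most
$$768K^2b^3\gamma^{1/5}\le C\gamma^{3/5}\log^3n\le\gamma$$
terminals. This gives (c). □

### 5.2. One Chain of Times

Applying Lemma 9 separately to each level would charge every edge once per level. We instead let different levels share their certificates.

Let $l_0$ be the first level of the window, and choose $U$ uniformly from $\{0,\dots,s_0-1\}$. The interval of $D$ consecutive integers starting at $l_0-s_0-U$ contains the window. Halve this interval repeatedly until the pieces have length $D_0$, a sufficiently large absolute power of two. This gives a binary tree of intervals. The *chain* of a level consists of the intervals containing it.

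Call terminal $i$ *good* if each interval $I$ of its chain contains every integer within distance $\sqrt{|I|}$ of $k(i)$. For a given length $|I|$, this fails with probability at most $8/\sqrt{|I|}$. Thus each terminal is good with probability at least $1/2$ when $D_0$ is large. Put
$$g_i=\sum_{s=0}^{s_0}2^{-s}a_{k(i)-s}(i),$$
and fix $U$ so that the good terminals carry at least half of $\sum_ih_ig_i$.

We write a subscript $I$ for the time $\min I$, as in $\mathcal P_I$, $p_I$, and $\rho_I$. For each cell $\omega\in\mathcal P_I$, apply Lemma 9 with $K_I=4^{|I|}$ and with $J$ the set of terminals whose level lies in $I$. Its hypotheses hold by (2). Denote the resulting map by $f^{I,\omega}$.

Let $\tau_I=K_I^{-4}$. Put $\kappa_I\equiv1$ if $I$ is a leaf, and otherwise
$$\kappa_I(p)=\max\{|I|^{-2},\ \min\{1,\tau_I/p\}\},\qquad\kappa_I(0)=1.$$
A node $v$ descends a chain from the top. On reaching $I$, it *stops* with probability $\kappa_I(p_I(v))$, using independent auxiliary randomness. Given $X$, the probability of stopping at $I$ is
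$$\sigma_I(v)=\kappa_I(p_I(v))\prod_{I'\supsetneq I}\big(1-\kappa_{I'}(p_{I'}(v))\big).$$
This quantity is $\mathcal P_I$-measurable, and it sums to one along every chain. Define the deterministic map
$$\Phi_I(v)=\bigoplus_{\omega\in\mathcal P_I}\operatorname{Prob}(\omega)\,\sigma_I(v,\omega)\,f^{I,\omega}(v).$$
Then $|\Phi_I(v)|_1\le\mathbb E[\sigma_I(v)p_I(v)]$, with equality for terminals whose level lies in $I$. Let
$$A_i=\sum_{I\ni k(i)}|\Phi_I(i)|_1.$$

**Lemma 10.** *There is an absolute constant $\Lambda$ such that the following hold.*

(a) *Along every chain, $\sum_I|\Phi_I(v)-\Phi_I(w)|_1\le\Lambda\rho(v,w)$.*

(b) *If $i$ is good, then $g_i\le CA_i$.*

(c) *Let $i$ be good, and consider the chain of a level greater than $k(i)$. The intervals of that chain that do not contain $k(i)$ satisfy $\sum_I|\Phi_I(i)|_1\le A_i/8$.*

*Proof.* (a) Couple the descents of $v$ and $w$ by using the same uniform random variable at each interval. Write $f^I$ for the map belonging to the realized cell. The sum in question is at most
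$$\mathbb E\sum_I\big|\mathbf 1\{v\text{ stops at }I\}f^I(v)-\mathbf 1\{w\text{ stops at }I\}f^I(w)\big|_1.$$
Let $\alpha_I$ be the probability, given $X$, that both nodes reach $I$. Let $\underline\kappa_I\le\bar\kappa_I$ be their two stopping probabilities there. These quantities are $\mathcal P_I$-measurable, and $\sum_I\alpha_I\bar\kappa_I=1$.

Consider the first interval at which either node stops. If both stop, the cost is $|f^I(v)-f^I(w)|_1$. If only one stops, the conditional expected cost is at most $p_I(v)+p_I(w)$, by Lemma 9(a) and optional stopping for the supermartingale of the other node. The sum is therefore at most
$$\mathbb E\sum_I\alpha_I\Big[\underline\kappa_I|f^I(v)-f^I(w)|_1+(\bar\kappa_I-\underline\kappa_I)\big(p_I(v)+p_I(w)\big)\Big].$$

The function $\kappa_I(p)$ is nonincreasing and $p\kappa_I(p)$ is nondecreasing. Hence the second term in brackets is at most $2\bar\kappa_I\rho_I(v,w)$.

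The first term is at most $C\bar\kappa_I\rho_I(v,w)$ if $I$ is a leaf or if one of $p_I(v),p_I(w)$ is at most $K_I^{-3}$. Otherwise $\underline\kappa_I=|I|^{-2}$, and Lemma 9(b) bounds it by $C\rho_I(v,w)/|I|$. By measurability, the total is at most
$$C\,\mathbb E\Big[\mathbf 1\{X_v\ne X_w\}\sum_I\big(\alpha_I\bar\kappa_I+|I|^{-1}\big)\Big]\le\Lambda\rho(v,w).$$

(b) Let $I$ contain $k(i)$. Given $X$, terminal $i$ stops at or before $I$ with probability at least $|I|^{-2}$. The supermartingale property gives
$$A_i\ge\sum_{I'\supseteq I}\mathbb E[\sigma_{I'}(i)p_{I'}(i)]\ge\sum_{I'\supseteq I}\mathbb E[\sigma_{I'}(i)p_I(i)]\ge|I|^{-2}a_{\min I}(i).$$
For $s\le s_0$, take the shortest interval $I$ of the chain with $|I|\ge s^2$, or the top interval if there is none. Then $\min I\le k(i)-s$ and $|I|\le2(D_0+s^2)$. Thus $a_{k(i)-s}(i)\le4(D_0+s^2)^2A_i$. Summing with weights $2^{-s}$ proves (b).

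(c) Let $P$ be the smallest interval common to the two chains. We may assume that $P$ is not a leaf. Then $k(i)$ lies in its left half. Since $i$ is good, every interval $I$ under consideration starts after $k(i)+\sqrt{|P|/2}$.

Apply (5) with $v=i$, keeping only the term of $i$. Either $p_I(i)=0$, or
$$\ln\big(e/p_I(i)\big)\ge\mu_i(\min I)/4\ge2^{\sqrt{|P|/8}-2}.$$
For sufficiently large $D_0$, this implies $p_I(i)\le2^{-8|P|-3}=\tau_P/8$.

Let $z$ be the probability that $i$ reaches $P$ and does not stop there. The sum in (c) is at most $z\tau_P/8$. Passing $P$ requires $p_P(i)>\tau_P$, and in that event $p_P(i)\kappa_P(p_P(i))\ge\tau_P$. Hence $A_i\ge|\Phi_P(i)|_1\ge z\tau_P$. □

### 5.3. Gluing the Chains

For a power of two $r\in[1/n,1]$, let $\mathcal T_r$ be the set of good terminals with $r\le A_i<2r$.

**Lemma 11.** *There is a map $\Psi_r=\bigoplus_I\beta_I\Phi_I$, with $\beta_I:V\to[0,1]$, such that:*

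- *for each $v$, the intervals with $\beta_I(v)>0$ lie on one chain;*
- *$|\Psi_r|_1\le3r$ on $V$, and $|\Psi_r|_1\ge r/2$ on $\mathcal T_r$;*
- *$|\Psi_r(v)-\Psi_r(w)|_1\le49\Lambda\rho(v,w)$.*

*Proof.* Say that $i\in\mathcal T_r$ *needs* an interval $I\ni k(i)$ if $\sum_{I'\supsetneq I}|\Phi_{I'}(i)|_1<r/2$. The intervals that $i$ needs contribute at least $r/2$ to $A_i$. Put
$$\beta_I(v)=\max_{i\text{ needs }I}\big(1-8\Lambda\rho(i,v)/r\big)_+,$$
where an empty maximum is zero. Then $|\Psi_r|_1\ge r/2$ on $\mathcal T_r$.

Fix $v$, and consider the members of $\mathcal T_r$ at distance less than $r/(8\Lambda)$ from it. If there are none, every $\beta_I(v)$ vanishes. Otherwise, let $i$ be one of smallest level, and let $j$ be any other.

By Lemma 10(a) and (c), the intervals on the chain of $j$ that do not contain $k(i)$ contribute at most $A_i/8+r/4<r/2$ to $A_j$. The common intervals therefore contribute more than $r/2$, and $j$ needs only common intervals. It follows that all intervals with $\beta_I(v)>0$ lie on the chain of $i$. By Lemma 10(a),
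$$\sum_{I:\,\beta_I(v)>0}|\Phi_I(v)|_1\le A_i+r/8\le3r.\tag{9}$$

If $\beta_I(v)\ge\beta_I(w)$, block $I$ changes between $v$ and $w$ by at most
$$\beta_I(w)\,|\Phi_I(v)-\Phi_I(w)|_1+\big(\beta_I(v)-\beta_I(w)\big)|\Phi_I(v)|_1.$$
The symmetric bound holds in the other case. The first terms are nonzero only on one chain, so they sum to at most $\Lambda\rho(v,w)$. By (9), the second terms sum to at most $(8\Lambda/r)\cdot6r\,\rho(v,w)$. □

*Proof of Proposition 4.* It remains to combine the scales $r$. At each node, put
$$x_r=\frac{|\Psi_r|_1}{3r},\qquad m_r=3rx_r^2,\qquad M_r=\sum_{r'>r}m_{r'},\qquad c_r=(1-M_r/r)_+,$$
and define $\Psi=\bigoplus_rc_rx_r\Psi_r$. Thus $|\Psi|_1=\sum_rc_rm_r$.

*The map $\Psi$ is $C$-Lipschitz.* Move all the vectors $\Psi_r$ linearly from their values at $v$ to their values at $w$. Each has speed at most $\ell=49\Lambda\rho(v,w)$. Then $x_r\Psi_r$ and $m_r$ have speed at most $2x_r\ell$.

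At a given point of this segment, let $r_0$ be the least scale with $M_{r_0}<r_0$. Smaller scales have $c_r=0$ and, almost everywhere, contribute nothing to the derivative. For $r>r_0$ we have $m_r<r_0$, and so $x_r\le\sqrt{r_0/(3r)}$. Consequently,
$$\sum_{r\ge r_0}x_r\le C,\qquad\sum_{r\ge r_0}m_r/r\le4.$$
For $r\ge r_0$, the speed of $c_r$ is therefore at most $C\ell/r$. The speed of $\Psi$ is at most $\sum_{r\ge r_0}(2x_r\ell+C\ell m_r/r)\le C\ell$, as claimed.

*The map $\Psi$ is large at terminals.* At $i\in\mathcal T_r$, we have $m_r\ge r/12$. Let $r'\ge r$ be the largest scale with $M_{r'}+m_{r'}\ge r/12$. Every scale $r''\ge r'$ has $M_{r''}<r/12$, and hence $c_{r''}\ge11/12$. Thus
$$|\Psi(i)|_1\ge11r/144\ge A_i/28.$$

*Applying robustness.* Each coordinate of $\Psi$ is a pointwise multiple of a coordinate of some $f^{I,\omega}$. By Lemma 9(c) and the one-chain property in Lemma 11, the nonlocal coordinates sum to at most $(1+\log n)n^{-2}$ at any node. Apply Observation 1 to each local coordinate, and then use (3):
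$$\sum_ih_i|\Psi(i)|_1\le1+\sum_{vw\in E}u_{vw}|\Psi(v)-\Psi(w)|_1\le C.$$
A good terminal in no set $\mathcal T_r$ has $A_i<2/n$. Hence $\sum_{i\text{ good}}h_iA_i\le C$. By Lemma 10(b) and the choice of $U$, we obtain $\sum_ih_ig_i\le C$.

This bounds the late terms of (6), and Lemma 8 bounds the early terms. Thus $\mathbb E\sum_id_iX_i\le C$ for each window. Summing over the windows completes the proof. □

## 6. Limits of the Guarantees

Throughout this section, $d$ consists of random signs.

### 6.1. Budget, Capacity Factor, and Direction

**Proposition 12.** *Let $h\equiv1$, let $\lambda$ be fixed, and let $n\to\infty$. In each of the following cases, there are networks robust for $\mathcal U_C(\Gamma)$ in which $\lambda u$ serves $d$ with probability tending to zero.*

(a) *The network is undirected and $\Gamma=o(\sqrt n)$.*

(b) *The network is undirected, $\Gamma=o(n)$, and $\lambda<2$.*

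(c) *The network is directed, surplus may be discarded, and $\Gamma=o(n)$.*

*Proof.* For (a), join the root to a hub with capacity $\Gamma$, and join the hub to each terminal with capacity one. Feasibility requires $|\sum_id_i|\le\lambda\Gamma$, which has vanishing probability.

For (c), orient this network away from the root. The first arc must carry $\sum_i(d_i)_+$, which is $(1/2+o(1))n$ with probability tending to one.

For (b), join every pair of terminals with capacity $1/n$, and join each terminal to the root with capacity $\Gamma/n$. A set of $s$ terminals has cut capacity $s(n-s+\Gamma)/n\ge\min\{s,\Gamma\}$. With probability tending to one, the set of positive terminals has demand $(1/2+o(1))n$ and cut capacity $(1/4+o(1))n$. □

### 6.2. Ellipsoidal Uncertainty

The next construction is a variant of the graphs of Laakso (2002). It shows that the order $\log n/\log\Omega$ in Theorem 2 cannot be improved for unrestricted ranges.

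**Proposition 13.** *There is an absolute $c_0>0$ with the following property. For every $\Omega\ge2$, there are arbitrarily large series-parallel networks, robust for $\mathcal U_E(\Omega)$, in which supporting $d$ requires a capacity factor of at least $c_0\log n/\log\Omega-1$ with probability at least $3/4$.*

*Proof.* Let $b\ge4$ be the least integer with $(b/2)^{b/2}\ge\Omega$. Then $b\log b=O(\log\Omega)$.

Start with an edge of capacity one from the root to a nonterminal $z$. In round $j=1,\dots,m$, replace every edge by $b-1$ parallel edges and one path of two edges. All new edges have capacity $b^{-j}$. The midpoint of the path is a terminal with range $b^{-j}$. Round $j$ creates $(b+1)^{j-1}$ terminals, so $\log n\le m\log(b+1)$.

An edge of capacity $x$ develops into a *block*, and separating the two ends of this block costs at least $x$. The terminals created in its first $b$ rounds have total range at most $2x$. The ranges of its other terminals have Euclidean norm at most $x(2/b)^{b/2}\le x/\Omega$. Thus any set of terminals inside the block has demand at most $3x$ under $\mathcal U_E(\Omega)$.

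It suffices to check (1) for connected sets $S$. If $z\in S$, the cut capacity is at least one and the demand is at most three. Otherwise, let $i$ be an earliest terminal of $S$, created in round $j$. Its two neighbors at the time of its creation lie outside $S$. So $S$ lies within the two blocks meeting at $i$. Its cut capacity is at least $2b^{-j}$, and its demand is at most $7b^{-j}$. Hence $4u$ is robust.

Now build a set $S$ round by round, starting from $\{z\}$. If the two neighbors of a new terminal are on the same side, put it on that side. Otherwise, put it in $S$ exactly when its deviation is positive. The cut capacity remains one, and $b^{j-1}$ terminals are placed by their signs in round $j$.

Therefore $d(S)-m/(2b)$ is a sum of martingale differences, with total variance at most $\sum_ih_i^2\le1$. By Chebyshev's inequality, $d(S)\ge m/(2b)-2$ with probability at least $3/4$. Since $m/b$ is at least a constant times $\log n/\log\Omega$, the claim follows for the robust capacities $4u$. □

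### 6.3. Affine Recourse

An *affine rule* is an affine function of $d$ that satisfies flow conservation for all $d$. The following example is related to the expander construction of Goyal et al. (2011).

**Proposition 14.** *For infinitely many $n$ and every $\Gamma\le n^{2/3}$, there is an undirected network with $h\equiv1$, robust for $\mathcal U_C(\Gamma)$, with the following property. Any affine rule that respects $\lambda u$ with probability at least $3/4$ has $\lambda\ge c_0\log\log n$, where $c_0>0$ is absolute.*

*Proof.* On the terminals, take a $g$-regular graph with unit capacities in which $|\delta(S)|\ge|S|$ whenever $|S|\le n/2$. Such graphs exist for an absolute constant $g$ (Hoory et al. 2006). Join each terminal to the root with capacity $2\Gamma/n$. This network is robust.

Write the rule as $f^0+\sum_id_if^i$, where $f^i$ is a unit flow from the root to $i$. We may assume that $\lambda\le\log n$. For each $i$, the rule respects the capacities at two sign vectors that differ only at $i$. Hence $|f_e^i|\le\lambda u_e$.

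For an expander edge $e$, let $N(e)$ be the set of terminals within expander distance $R$ of its ends. Choose $R$ of order $\log\log n$ so that $|N(e)|\le\frac12\log n$ for every $e$. Put $Z_e=\sum_{i\in N(e)}|f_e^i|\le\log^2n$.

For each $j<R$, the root edges deliver at most $1/2$ of $f^i$ to the ball of radius $j$ about $i$. The remainder crosses the expander boundary of that ball. These boundaries are disjoint, so $\sum_eZ_e\ge nR/2$.

It follows that at least $nR/(4\log^2n)$ edges have $Z_e\ge R/(2g)$. Each set $N(e)$ meets $O(\log^2n)$ others. We can therefore list at least a constant times $n/\log^4n$ such edges with disjoint sets $N(e)$.

Call a listed edge *aligned* if $|\sum_{i\in N(e)}d_if_e^i|=Z_e$. These events are independent, and each has probability at least $n^{-1/2}$. Thus some edge is aligned with probability $1-o(1)$.

Reversing all signs in $N(e)$ for the first aligned edge $e$ is a measure-preserving involution, and it changes the flow on $e$ by $2Z_e$. With probability at least $1/2-o(1)$, some expander edge therefore carries at least $R/(2g)$. Hence $\lambda\ge R/(2g)$ for large $n$. □

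## 7. Conclusion

For undirected single-commodity networks with independent, bounded, mean-zero deviations, two-stage robust design has the probability guarantee of a single robust linear constraint. A cardinality budget of order $\sqrt n$ and a constant multiple of the reserve capacity suffice, whatever the topology and the demand ranges. Two-way capacity and nonaffine recourse are both needed for this conclusion.

For box-ellipsoid sets of at least polylogarithmic radius, we determined the worst-case order of the capacity factor. This also bounds the gap between individual and joint chance constraints at the corresponding reliability levels.

These results concern the reliability of a robust design and do not address the cost of computing one. The best constant in Theorem 1 is open. Proposition 12 shows that it is at least two, and our upper bound is far from that value.

## References

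Arora, S., B. Barak, D. Steurer. 2015. Subexponential algorithms for unique games and related problems. *J. ACM* **62**(5).

Asadi, A., E. Abbe, S. Verdú. 2018. Chaining mutual information and tightening generalization bounds. *Adv. Neural Inform. Processing Systems* **31**.

Atamtürk, A., M. Zhang. 2007. Two-stage robust network flow and design under demand uncertainty. *Oper. Res.* **55** 662–673.

Austin, T. 2018. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* **128** 1–119.

Ben-Tal, A., A. Nemirovski. 2000. Robust solutions of linear programming problems contaminated with uncertain data. *Math. Programming* **88** 411–424.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

Bertsimas, D., M. Sim. 2004. The price of robustness. *Oper. Res.* **52** 35–53.

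Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Chlamtac, E., K. Makarychev, Y. Makarychev. 2006. How to play unique games using embeddings. *Proc. 47th FOCS*.

Goranci, G., M. Henzinger, H. Räcke, A. R. Sricharan. 2026. Single electrical routing is an optimal oblivious routing. arXiv:2612.36280.

Goyal, N., N. Olver, F. B. Shepherd. 2011. Dynamic vs. oblivious routing in network design. *Algorithmica* **61** 161–173.

Hoory, S., N. Linial, A. Wigderson. 2006. Expander graphs and their applications. *Bull. Amer. Math. Soc.* **43** 439–561.

Johnson, W. B., J. Lindenstrauss, G. Schechtman. 1986. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.* **54** 129–138.

Karger, D. R. 1999. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* **24** 383–413.

Krauthgamer, R., J. R. Lee, M. Mendel, A. Naor. 2005. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal.* **15** 839–858.

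Laakso, T. J. 2002. Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$. *Bull. London Math. Soc.* **34** 667–676.

Leighton, T., P. Shor. 1989. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

Montgomery-Smith, S. J. 1990. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109** 517–522.

Prékopa, A., E. Boros. 1991. On the existence of a feasible flow in a stochastic transportation network. *Oper. Res.* **39** 119–129.

Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. *Proc. 40th STOC*.

Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd SODA*.

Shor, P. W., J. E. Yukich. 1991. Minimax grid matching and empirical measures. *Ann. Probab.* **19** 1338–1348.

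Wallace, S. W., R. J.-B. Wets. 1993. The facets of the polyhedral set determined by the Gale-Hoffman inequalities. *Math. Programming* **62** 215–222.
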